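# Convex Hulls for Bounded Non-Convex Integer Quadratic Programs from Split Inequalities and a Few Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an exact extended description of the convex hull of the points $(x,xx^T)$, where $x$ ranges over the integer points of a rational polytope in any dimension $n$. The points are grouped into cells, according to the last $O(\log n)$ bits of each variable, and the position and value of the first $O(\log n)$ bits of each slack. On each cell, it suffices to impose RLT, semidefinite and split inequalities, together with "tilted" splits, which are derived from splits by the RLT. These families are infinite, but separation reduces to the closest vector problem. For fixed $n$, the number of cells is polynomial in the input length, and for the box $[0,u]^n$ it is $O(\log^n u)$. When some variables are continuous, the description is exact up to a constraint violation $\delta$, with $O(\log^n(1/\delta))$ cells for a fixed polytope.

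We also show that, for fixed $n\ge3$, any such description of the box by products of two affine functions needs $(\log u)^{\Omega(n)}$ cells. Finally, we prove that box-constrained integer quadratic programming is W[1]-hard with parameter $n$.

**Keywords:** mixed-integer nonlinear programming, polyhedral combinatorics, bit representation, geometry of numbers

## 1 Introduction

Exact methods for non-convex *mixed-integer quadratic programs* (MIQPs) often introduce a variable $X_{ij}$ for each product $x_ix_j$, and approximate the convex hull of the feasible pairs $(x,X)$ by cutting planes. Galli & Letchford [16] studied this hull for problems with bounded variables. They examined inequalities from the Reformulation-Linearization Technique (RLT), positive semidefinite (psd) inequalities and split inequalities. They also showed that writing the integer variables in binary permits stronger relaxations.

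Their work raises two questions. Which further inequalities are needed to reach the hull itself? And how much of the bit representation is needed? One can reach the hull by taking a disjunction over all of the bits, but for the box $[0,u]^n$ this means listing $(u+1)^n$ points.

In this paper, we show that one extra family of inequalities suffices, and that most of the bits can be ignored. For the box, a disjunction whose terms can be labelled with $O(n\log(n\log u))$ bits gives the hull exactly. The construction works for the integer points of any rational polytope, and it does not depend on the objective. It extends to mixed-integer problems, up to an arbitrarily small constraint violation. We also prove that, for fixed $n\ge3$ and large $u$, the number of bits is optimal up to a constant factor among disjunctions whose terms are described by products of two affine functions.

Section 2 surveys earlier work. Section 3 defines the cells and inequalities, and Section 4 proves a rounding theorem for one cell. Section 5 derives the convex hull, Section 6 gives the lower bounds, and Section 7 lists some open problems.

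We keep the notation of [16]. Let $N=\{1,\dots,n\}$ and $I\subseteq N$, and let
$$P=\{x\in\mathbb R^n_+:\ Ax\le b,\ x\le u\},$$
where $A$ has $m$ rows and $A$, $b$, $u$ are integral. We write $M(x)=(x,xx^T)$ and
$$S(P,I)=\{x\in P:\ x_i\in\mathbb Z\ (i\in I)\},\qquad C(P,I)=\operatorname{conv}\{M(x):\ x\in S(P,I)\}.$$
The slacks of the $m'=m+2n$ constraints, including the bounds, are denoted by $s_1(x),\dots,s_{m'}(x)$. For a polynomial $q$ of degree at most two, $L[q]$ is the affine function of $(x,X)$ obtained by replacing each $x_ix_j$ with $X_{ij}$. The Euclidean norm is written $|\cdot|$.

## 2 Literature Review

We mention the closest work, roughly in order of date.

Bit representation goes back to Watters [24] in 1967, and the product variables for bounded problems to McCormick [20] in 1976. In 1986, Adams & Sherali [1] introduced the RLT, which multiplies valid inequalities together and linearises the result.

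In 1983, Hayes & Larman [18] bounded the number of vertices of a knapsack polytope by cutting it into boxes of geometrically increasing size. Cook *et al.* [10] extended this to general polyhedra. Our treatment of slacks is taken from this line of work. In 1999, Nemirovski *et al.* [21] showed how to round a semidefinite solution into an enlargement of a continuous feasible region. Our rounding theorem is in the same spirit, but it must also respect integrality.

In 2014, Burer & Letchford [8] studied the hulls of unbounded MIQPs. They considered the *split* inequalities $L[t(t-1)]\ge0$, where $t$ is an affine function with integer coefficients in the integer variables. These are the inequalities (16) of [16]. Even without constraints, they fail to describe the hull when there are six or more integer variables. In 2015, Buchheim & Traversi [7] separated them by convex integer quadratic minimisation. They also tested "non-standard" splits, in which the two hyperplanes need not be parallel. Our tilted splits are of this general kind.

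In 2018, Dash *et al.* [11] compared the effect of different binarisations on split cuts for linear problems. In 2022, Bodirsky *et al.* [6] proved that the cone of $5\times5$ copositive matrices is not a projected spectrahedron. This limits what is possible with continuous variables.

In 2026, Dür & Sotirov [15] compared semidefinite relaxations based on several encodings of integers, and Ahmadi *et al.* [2] studied certificates of fixed degree on subdivisions of continuous domains.

Also in 2026, Ari & Hildebrand [3] proved that integer quadratic programming is polynomial in fixed dimension, extending the planar result of Del Pia & Weismantel [13]. (See [12] for a result of Wei to the same effect.) Their algorithm also uses geometric slack cells. For a given objective, it either discards a cell or searches its integer points, and it does not give an inequality description of the hull. Herrmann [19] proved W[1]-hardness with parameter $n$, and asked whether the problem is fixed-parameter tractable in the number of variables plus the number of constraints. Theorem 4 below answers this negatively, unless FPT = W[1].

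## 3 Cells and Valid Inequalities

### 3.1 Cells

Let $K$ be the smallest power of two with $K\ge300n^7$. Fix $\delta\in(0,1]$; in the pure integer case we take $\delta=1$. Choose $\Delta\ge2$ such that all slacks are less than $\Delta$ on $P$, and let $h=\lceil\log_2(\Delta/\delta)\rceil$.

A *breakpoint* is a number of the form
$$\delta\,a\,2^e/K\qquad(a\in\{0,\dots,2K-1\},\ e\in\mathbb Z_+).$$
Up to scaling, these are the floating-point numbers with $1+\log_2K$ significant bits. At most $K(h+1)$ of them lie in $[0,\Delta)$, and consecutive breakpoints $\alpha<\beta$ satisfy
$$\beta-\alpha\le\max\{\delta,\alpha\}/K.\tag{1}$$

The *pattern* of a point $x\in P$ is the list of intervals $[\alpha_j,\beta_j)$, between consecutive breakpoints, that contain its slacks $s_j(x)$. A *cell* $\kappa$ consists of the pattern of some point of $P$, together with a vector $\rho\in\{0,\dots,K-1\}^I$. A feasible solution *belongs* to $\kappa$ if it has this pattern and $x_i\equiv\rho_i\pmod K$ for all $i\in I$. Each feasible solution belongs to exactly one cell.

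**Lemma 1** *The number of cells is at most $K^{|I|}\big(3m'K(h+1)/n\big)^n$.*

**Proof.** A pattern is determined by which of at most $H=m'K(h+1)$ inequalities $s_j(x)\ge\alpha$ hold. Choose one point for each pattern. Decrease every $\alpha$ slightly, so that each chosen point satisfies the same inequalities as before, and none at equality. The chosen points now lie in distinct regions of an arrangement of at most $H$ hyperplanes. There are at most $\sum_{i\le n}\binom Hi\le(3H/n)^n$ such regions. □

### 3.2 Valid inequalities

Fix a cell $\kappa$, and rescale the slacks by setting
$$\ell_j(x)=\frac{2s_j(x)-\alpha_j-\beta_j}{\beta_j-\alpha_j}\qquad(j=1,\dots,m').$$
Let $\mathcal T$ be the additive group of affine functions
$$t(x)=v_0+\sum_{i\in I}v_i\,\frac{x_i-\rho_i}{K}\qquad(v_0,v_i\in\mathbb Z).$$
At a solution belonging to $\kappa$, each $\ell_j$ lies in $[-1,1]$ and each $t\in\mathcal T$ is an integer. We let $R_\kappa$ denote the set of pairs $(x,X)$ satisfying
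$$L[f^2]\ge0\qquad(f\text{ affine}),\tag{2}$$
$$L[(1+\ell_j)(1-\ell_j)]\ge0\qquad(j=1,\dots,m'),\tag{3}$$
$$L[t(t-1)]\ge0\qquad(t\in\mathcal T),\tag{4}$$
$$L[t(t-\ell_j)]\ge0\qquad(t\in\mathcal T,\ j=1,\dots,m').\tag{5}$$

Here (2) are the psd inequalities and (3) are RLT inequalities. The inequalities (4) are splits in the high-order bits, of the type considered in [16, Subsection 4.3]. We call (5) the *tilted split* inequalities. They come from multiplying two splits by the bounds of the cell, since the cubic terms cancel in the identity
$$2t(t-\ell_j)=(1+\ell_j)\,t(t-1)+(1-\ell_j)\,t(t+1).$$
It follows that $M(x)\in R_\kappa$ for every solution $x$ belonging to $\kappa$.

The tilted splits cannot be omitted.

**Example 1** *Let $I=N$ and $n\ge2$, and suppose that $x^*$ belongs to $\kappa$ with $|\ell_j(x^*)|<1$ for all $j$. Let $w=(1,\sqrt2,0,\dots,0)$. For small $\eta>0$, the pair $(x^*,\,x^*x^{*T}+\eta ww^T)$ satisfies (2)–(4). Any representation of it as a convex combination of points $M(x)$ can use only points of the line $x^*+\mathbb Rw$. The only integer point on this line is $x^*$, so the pair is not in $C(P,I)$.* □

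## 4 Rounding in the McCormick Space

In this section, we show that every point of $R_\kappa$ is the exact list of first and second moments of a distribution on mixed-integer points near the cell.

### 4.1 Voronoi cells

Let $\Lambda$ be a lattice of full rank in a Euclidean space $E$ of dimension $p\ge1$. Its *dual lattice* and its *Voronoi cell* are
$$\Lambda^*=\{g\in E:\ \langle g,d\rangle\in\mathbb Z\ \ (d\in\Lambda)\},\qquad V(\Lambda)=\{y\in E:\ \langle y,d\rangle\le|d|^2/2\ \ (d\in\Lambda)\}.$$
The Voronoi cell is a polytope, symmetric about the origin. It consists of the points for which $0$ is a nearest lattice point. We need three known facts.

**Fact A** (Banaszczyk [5]). If all non-zero vectors of $\Lambda^*$ have length at least $\lambda$, then the covering radius of $\Lambda$ is at most $p/(2\lambda)$.

**Fact B** (Håstad [17]). For each $y\in E$, there is a non-zero $g\in\Lambda^*$ with
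$$\operatorname{dist}(y,\Lambda)\le(6p^2+1)\operatorname{dist}(\langle g,y\rangle,\mathbb Z)/|g|.$$

**Fact C** (the canonical filtration of Stuhler and Grayson; see [23, Section 2]). There are an orthogonal decomposition $E=E_1\oplus\dots\oplus E_k$ into non-zero subspaces, and numbers $0<a_1<\dots<a_k$, with the following properties. Each $E_{\le i}=E_1+\dots+E_i$ is spanned by vectors of $\Lambda$. If $\Lambda_i$ is the orthogonal projection of $\Lambda\cap E_{\le i}$ onto $E_i$, then $\Lambda_i/a_i$ and its dual are stable lattices. In particular, neither has a non-zero vector shorter than 1.

The next lemma says that the Voronoi cells of dual lattices cannot both be long in the same direction.

**Lemma 2** *If $y\in V(\Lambda)$ and $z\in V(\Lambda^*)$, then $|\langle y,z\rangle|\le p^3/4$.*

**Proof.** Use Fact C, and let $p_i=\dim E_i$. By Fact A, the covering radii of $\Lambda_i$ and $\Lambda_i^*$ are at most $p_ia_i/2$ and $p_i/(2a_i)$, respectively.

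Rounding successively in $E_i,\dots,E_1$ shows that $\Lambda\cap E_{\le i}$ has covering radius at most $\sum_{j\le i}p_ja_j/2\le pa_i/2$. The projection of $y$ onto $E_{\le i}$ lies in the Voronoi cell of this sublattice. Hence the component $y_i$ of $y$ in $E_i$ satisfies $|y_i|\le pa_i/2$.

Duality exchanges sections and projections. So the projection of $\Lambda^*\cap E_{\ge i}$ onto $E_i$ is $\Lambda_i^*$, where $E_{\ge i}=E_i+\dots+E_k$. The same argument gives $|z_i|\le\sum_{j\ge i}p_j/(2a_j)\le p/(2a_i)$. Therefore $|\langle y,z\rangle|\le\sum_i|y_i||z_i|\le kp^2/4\le p^3/4$. □

**Lemma 3** *Let $\|\cdot\|$ be any norm on $E$, and let $\gamma>0$. If $\|g\|\le\gamma|g|^2$ for all $g\in\Lambda^*$, then $\|y\|\le\gamma p^3/2$ for all $y\in V(\Lambda)$.*

**Proof.** Choose $w\in E$ with $\langle w,y\rangle=\|y\|$ and $\langle w,g\rangle\le\|g\|$ for all $g\in E$. The hypothesis gives $w/(2\gamma)\in V(\Lambda^*)$. Now apply Lemma 2. □

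**Lemma 4** *Let $\|\cdot\|$ be a norm on $E$, and let $D$ be a positive definite operator such that $\|Dg\|\le\gamma\langle g,Dg\rangle$ for all $g\in\Lambda^*$. Then $D$ is a non-negative combination of operators $dd^T$ with $d\in\Lambda\setminus\{0\}$ and $\|d\|\le\gamma p^3$.*

**Proof.** Suppose first that $D=\mathrm{Id}$. We use a classical identity for Voronoi cells (see, e.g., [9]). Each facet of $V=V(\Lambda)$ has the form $F_d=V\cap(V+d)$ for some $d\in\Lambda$, and its outer normal is $d/|d|$. It is invariant under $y\mapsto d-y$, so its centroid is $d/2$. The divergence theorem gives
$$\operatorname{vol}_p(V)\,\mathrm{Id}=\sum_d\frac{\operatorname{vol}_{p-1}(F_d)}{2|d|}\,dd^T.$$
Since $d/2\in V$, Lemma 3 gives $\|d\|\le\gamma p^3$.

In general, apply this case to the lattice $D^{-1/2}\Lambda$, whose dual is $D^{1/2}\Lambda^*$, with the norm $y\mapsto\|D^{1/2}y\|$. Then multiply the resulting identity by $D^{1/2}$ on both sides. □

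### 4.2 The rounding theorem

**Theorem 1** *Every point of $R_\kappa$ is a convex combination of points $M(x)$ such that $x_i\in\mathbb Z$ for all $i\in I$, and $|\ell_j(x)|\le18n^6$ for all $j$.*

**Proof.** Let $(\mu,X)\in R_\kappa$. By (2), we can write $X-\mu\mu^T=TT^T$, where $T\in\mathbb R^{n\times r}$ has rank $r\le n$. We will construct a finitely supported random vector $\xi\in\mathbb R^r$ with mean zero and covariance $\mathrm{Id}$. Then $x=\mu+T\xi$ satisfies $\mathbb E\,M(x)=(\mu,X)$.

*Step 1: consequences of the inequalities.* For an affine function $f$, let $g_f=T^T\nabla f$. Then
$$f(\mu+T\xi)=f(\mu)+\langle g_f,\xi\rangle,\qquad L[ff']=f(\mu)f'(\mu)+\langle g_f,g_{f'}\rangle.$$
Define $\|\xi\|=\max_j|\langle g_{\ell_j},\xi\rangle|$. This is a norm, because $T$ is injective and the gradients of the slacks span $\mathbb R^n$. By (3), we have $\ell_j(\mu)^2+|g_{\ell_j}|^2\le1$. Hence
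$$|\ell_j(\mu)|\le1,\qquad\|\xi\|\le|\xi|.\tag{6}$$

Let $t\in\mathcal T$ and $\theta=\operatorname{dist}(t(\mu),\mathbb Z)$. After adding an integer to $t$ and changing its sign if necessary, we may assume that $t(\mu)=\theta\in[0,1/2]$. Then (4) gives $|g_t|^2\ge\theta(1-\theta)\ge\max\{\theta/2,\theta^2\}$. That is,
$$\operatorname{dist}(t(\mu),\mathbb Z)\le\min\{2|g_t|^2,\,|g_t|\}.\tag{7}$$
Applying (5) to $t$ and $-t$ gives $|\theta\,\ell_j(\mu)+\langle g_t,g_{\ell_j}\rangle|\le\theta^2+|g_t|^2$. With (6) and (7), this yields
$$\|g_t\|\le4|g_t|^2.\tag{8}$$

*Step 2: the lattice.* Let $G=\{g_t:\ t\in\mathcal T\}$. Since all norms on $\mathbb R^r$ are equivalent, (8) shows that the non-zero elements of the group $G$ are bounded away from zero. So $G$ is a lattice in its span $E$. Let $\Lambda\subset E$ be its dual, so that $\Lambda^*=G$.

Take a basis $g_{t_1},\dots,g_{t_p}$ of $G$, and define $\xi_0\in E$ by $\langle g_{t_i},\xi_0\rangle=-t_i(\mu)$. Any $t\in\mathcal T$ differs from an integer combination of the $t_i$ by some $t'\in\mathcal T$ with $g_{t'}=0$. By (7), $t'(\mu)$ is an integer. Consequently,
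$$t(\mu)+\langle g_t,\xi\rangle\in\mathbb Z\qquad(t\in\mathcal T,\ \xi\in\xi_0+\Lambda).\tag{9}$$
On the larger set $\xi_0+\Lambda/K+E^\perp$, the same expression lies in $\mathbb Z/K$. Taking $t=(x_i-\rho_i)/K$, we obtain
$$(\mu+T\xi)_i\in\mathbb Z\qquad(i\in I,\ \xi\in\xi_0+\Lambda/K+E^\perp).\tag{10}$$
If $E=\{0\}$, set $\zeta=0$ and $W=0$, and go to Step 5.

*Step 3: matching the mean.* Consider a Delaunay polytope of $\xi_0+\Lambda$ that contains the origin. Its vertices lie on a sphere, with centre $c$ and radius $\sigma$ say, which has no point of $\xi_0+\Lambda$ in its interior. Let $\zeta$ be a random vertex with $\mathbb E\zeta=0$, and let $\zeta'$ be an independent copy.

Every vertex is a nearest point to $c$, so $c-\zeta\in V(\Lambda)$. Taking expectations gives $c\in V(\Lambda)$. Thus both $\zeta$ and $\zeta-\zeta'$ lie in $2V(\Lambda)$. By (8) and Lemma 3,
$$\|\zeta\|\le4n^3,\qquad\|\zeta-\zeta'\|\le4n^3.\tag{11}$$

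Next, we bound the variance of $\zeta$. Let $y$ be a shortest vector in $\xi_0+\Lambda$. By (7) and (9),
$$\operatorname{dist}(\langle g,y\rangle,\mathbb Z)\le\min\{2|g|^2,|g|\}\qquad(g\in G).$$
Since $\operatorname{dist}(y,\Lambda)=|y|$, Fact B gives $|y|\le\eta$, where $\eta=7n^2$.

Consider any $g\in G$. If $|g|\le1/(2\eta)$, then $|\langle g,y\rangle|\le1/2$, and therefore $|\langle g,y\rangle|\le2|g|^2$. Otherwise, $|\langle g,y\rangle|\le\eta|g|\le2\eta^2|g|^2$. This shows that $y/(4\eta^2)\in V(G)$, and Lemma 2 gives $|\langle y,c\rangle|\le\eta^2n^3$. As $|y-c|\ge\sigma$, we conclude that
$$\mathbb E|\zeta|^2=\sigma^2-|c|^2\le|y|^2-2\langle y,c\rangle\le3\eta^2n^3=147n^7\le K/2.\tag{12}$$

*Step 4: the remaining covariance.* Let $W=\mathbb E\,\zeta\zeta^T$, and let $D$ be the operator $\mathrm{Id}-W/K$ on $E$. By (12), $D\succeq\mathrm{Id}/2$. For $g\in G$, we have
$$Wg=\tfrac12\,\mathbb E\big[\langle g,\zeta-\zeta'\rangle(\zeta-\zeta')\big].$$
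The number $\langle g,\zeta-\zeta'\rangle$ is an integer, so its absolute value is at most its square. By (11) and (12),
$$\|Wg\|\le2n^3\,\mathbb E\langle g,\zeta-\zeta'\rangle^2=4n^3\langle g,Wg\rangle\le2n^3K|g|^2.$$
Together with (8), this gives
$$\|Dg\|\le6n^3|g|^2\le12n^3\langle g,Dg\rangle.$$
By Lemma 4, $D$ is a non-negative combination of operators $dd^T$ with $d\in\Lambda\setminus\{0\}$ and $\|d\|\le12n^6$.

*Step 5: assembling the distribution.* Add an orthonormal basis of $E^\perp$ to these vectors. We obtain an identity on $\mathbb R^r$ of the form
$$\mathrm{Id}-W/K=\sum_d\lambda_d\,dd^T\qquad(\lambda_d\ge0),$$
in which each $d$ lies in $\Lambda$ or in $E^\perp$, and $\|d\|\le12n^6$.

Replace each $d$ by $\lceil\sqrt n/|d|\rceil\,d$, and adjust $\lambda_d$ accordingly. Now $|d|^2\ge n$, and (6) gives $\|d\|\le12n^6+\sqrt n$. Taking traces shows that $\sum_d\lambda_d\le1$. Let $\omega$ take each of the values $d$ and $-d$ with probability $\lambda_d/2$, and the value $0$ otherwise.

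Finally, let $\zeta_1,\dots,\zeta_K$ be copies of $\zeta$, independent of each other and of $\omega$, and set
$$\xi=\frac{\zeta_1+\dots+\zeta_K}{K}+\omega.$$
This vector has mean zero and covariance $W/K+(\mathrm{Id}-W/K)=\mathrm{Id}$. It lies in $\xi_0+\Lambda/K+E^\perp$, so (10) gives the required integrality. Moreover,
$$\|\xi\|\le4n^3+12n^6+\sqrt n\le17n^6.$$
By (6), we have $|\ell_j(\mu+T\xi)|\le1+17n^6\le18n^6$. □

## 5 The Convex Hull

### 5.1 The description

Let $R=\operatorname{conv}\bigcup_\kappa R_\kappa$. Following Balas [4], we can write $R$ as the projection of the system
$$\begin{pmatrix}1&x^T\\x&X\end{pmatrix}=\sum_\kappa\begin{pmatrix}\lambda^\kappa&(x^\kappa)^T\\x^\kappa&X^\kappa\end{pmatrix},\tag{13}$$
in which each $(x^\kappa,X^\kappa)$ satisfies (2)–(5) for the cell $\kappa$, with the constant terms multiplied by $\lambda^\kappa$. Indeed, (2) implies $\lambda^\kappa\ge0$, and if $\lambda^\kappa=0$ then (2) and (3) force the whole summand to vanish.

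Let $P_\delta=\{x\in\mathbb R^n:\ s_j(x)\ge-\delta/2\ (j=1,\dots,m')\}$. The following is our main result.

**Theorem 2** *If $I=N$, then $R=C(P,I)$. For arbitrary $I$, we have*
$$C(P,I)\subseteq R\subseteq C(P_\delta,I).$$

**Proof.** The first inclusion was shown in Section 3. For the second, let $x$ be one of the points given by Theorem 1. Since $|\ell_j(x)|\le18n^6\le K$, inequality (1) gives
$$s_j(x)\ge\alpha_j-\frac{K(\beta_j-\alpha_j)}2\ge\alpha_j-\frac{\max\{\delta,\alpha_j\}}2\ge-\frac\delta2.$$
So $x\in S(P_\delta,I)$. If $I=N$, then each slack is an integer that is at least $-1/2$. It is therefore non-negative, and $x\in S(P,I)$. □

**Corollary 1** *Let $P=[0,u]^n$ and $I=N$, with $u\ge1$. Then $C(P,I)$ is the projection of a system (13) with at most*
$$\big(6K^2(1+\lceil\log_2(u+1)\rceil)\big)^n$$
*summands, where $K<600n^7$.*

**Proof.** Apply Lemma 1 with $m'=2n$, $\delta=1$ and $\Delta=u+1$. □

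We remark that the tolerance $\delta$ cannot be removed in general. If $I=\emptyset$, then $R$ is a projected spectrahedron. When $P$ is a four-dimensional simplex, $C(P,\emptyset)$ is affinely equivalent to a base of the dual of the $5\times5$ copositive cone. By [6], it is not a projected spectrahedron.

### 5.2 Separation

The inequalities (2) and (3) can be separated in polynomial time. Suppose that they hold, and let $\ell$ be one of $1,\ell_1,\dots,\ell_{m'}$. Then
$$L[t(t-\ell)]=L[(t-\ell/2)^2]-L[\ell^2]/4.$$
Minimising this over $t\in\mathcal T$ is a *closest vector problem* (CVP) for the positive semidefinite form $f\mapsto L[f^2]$. For rational data, the kernel of the form can be factored out in polynomial time. So separation for $R_\kappa$ reduces to $m'+1$ CVPs of rank at most $n+1$.

**Corollary 2** *Let $I=N$. The minimum of a rational quadratic function over $S(P,I)$ can be computed with a polynomial amount of work per cell, given an oracle for CVPs of rank at most $n+1$.*

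**Proof.** The patterns can be listed by linear programming, one slack at a time. By binary search, it suffices to decide whether a quadratic function $q$ takes a value at most $\gamma$.

For each cell $\kappa$, consider the polytope
$$\operatorname{conv}\{M(x):\ x\text{ belongs to }\kappa\}\cap\{L[q]\le\gamma\}.$$
Its vertices have polynomial encoding length. Test whether it is empty by the ellipsoid method [25, Theorem 6.4.1], answering each query with a violated inequality from (2)–(5) or with $L[q]\le\gamma$.

If a query violates none of these, then it lies in $C(P,I)$ by Theorem 2, and we stop with the answer "yes". Otherwise, every reply is a correct separation, and the method decides emptiness correctly. The answer is "no" exactly when all of the polytopes are found to be empty. □

For fixed $n$, this gives another proof of the polynomial solvability established in [3].

## 6 Lower Bounds

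Both results in this section rest on the following construction. The use of continued fractions to store many objects in few inequalities is familiar; see, e.g., Nguyen & Pak [22].

For an integer $a\ge3$, let $F_0=0$, $F_1=1$ and $F_{i+1}=aF_i-F_{i-1}$. Note that $(a-1)F_i\le F_{i+1}\le aF_i$ for $i\ge1$. Define
$$\varphi(x,y)=x^2-axy+y^2-1.$$

**Lemma 5** *Let $J\ge1$, and consider the integer solutions of*
$$x\ge1,\qquad y\ge0,\qquad s=F_{J-1}x-F_Jy\ge0.\tag{14}$$
*Each of them satisfies $\varphi(x,y)\ge0$. Those with $x\le F_J$ and $\varphi(x,y)=0$ are exactly $(x,y)=(F_i,F_{i-1})$ for $i=1,\dots,J$.*

**Proof.** The map $(x,y)\mapsto(ax-y,x)$ preserves $\varphi$, so $\varphi(F_i,F_{i-1})=0$ for all $i$. The function $\psi(\theta)=1-a\theta+\theta^2$ decreases on $[0,1]$, and $\psi(F_{i-1}/F_i)=F_i^{-2}$. So the ratios $F_{i-1}/F_i$ increase, and the $J$ listed points satisfy (14). Also, (14) implies $\psi(y/x)>0$. The integer $x^2\psi(y/x)$ is therefore at least 1, which means that $\varphi\ge0$.

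Conversely, suppose that $x>y\ge0$ and $\varphi(x,y)=0$. If $y=0$, then $x=1$. Otherwise, $y'=ay-x=(y^2-1)/x$ satisfies $0\le y'<y$ and $\varphi(y,y')=0$. By induction, $(x,y)=(F_i,F_{i-1})$ for some $i$. □

### 6.1 The number of cells

A *product inequality* for a set $S\subseteq\mathbb Z^n$ has the form $L[ff']\ge0$, where $f$ and $f'$ are affine and $ff'\ge0$ on $S$. All of (2)–(5) are of this kind. The next theorem allows every product inequality, and cells of any shape.

**Theorem 3** *Let $P=[0,u]^n$ and $I=N$, with $n\ge3$ and $u\ge9$. Suppose that $S(P,I)$ is the union of non-empty sets $S_1,\dots,S_r$, and that, for each $i$, the product inequalities for $S_i$ define a subset of $C(P,I)$. Then*
$$r\ge\Big(\tfrac18\sqrt{\lfloor\log_9u\rfloor}\Big)^{\lfloor n/3\rfloor}.$$

**Proof.** Let $k=\lfloor n/3\rfloor$, $J=\lfloor\log_9u\rfloor$ and $a=3$, so that $F_J^2\le u$. Form $k$ disjoint triples of variables, and name the members of a typical triple $x-1$, $y$ and $s$. Let $q$ be the sum, over all triples, of
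$$\varphi(x,y)+\Omega\,(s-F_{J-1}x+F_Jy)^2.$$
By Lemma 5, $q\ge0$ on $S(P,I)$ when the constant $\Omega$ is large enough.

Let $U$ be the affine space on which all the squared terms vanish and all unused variables are zero. It has dimension $2k$. By Lemma 5, it contains a set $Z$ of $J^k$ feasible zeros of $q$. This set is a product of $k$ sets, each consisting of $J$ points on a hyperbola. We will show that $|Z\cap S_i|\le8^kJ^{k/2}$ for each $i$, which proves the theorem.

First, the products that are non-negative on $S_i$ generate a polyhedral cone. To see this, assign a sign to each point of $S_i$. The affine functions that weakly have these signs form a finitely generated cone. A product is non-negative on $S_i$ exactly when its two factors lie in a common cone of this kind, and it is then a non-negative combination of products of generators. There are finitely many sign assignments, so the claim follows.

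By Farkas' lemma, $q$ is therefore a sum of products that are non-negative on $S_i$. Each of these products vanishes on $Z\cap S_i$.

Their common zero set in $U$ is a union of at most $2^{2k}$ affine spaces. Indeed, start with $U$. Whenever some product $ff'$ does not vanish on a current space, replace that space with its intersections with $f=0$ and $f'=0$. Each replacement lowers the dimension.

Let $U'$ be one of the final spaces. Since $q$ vanishes on $U'$, the quadratic part of $q$ vanishes on the directions of $U'$. That quadratic part is non-degenerate on the $2k$-dimensional space of directions of $U$. Hence $\dim U'\le k$.

Finally, an affine subspace of $U$ of dimension $d$ contains at most $2^kJ^{d/2}$ points of $Z$. This follows by induction on $k$. The projection onto the first pair $(x,y)$ is a point, a line or the plane. It contains at most $1$, $2$ or $J$ of the points on the hyperbola, and its fibres have dimension $d$, $d-1$ or $d-2$, respectively.

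Altogether, $|Z\cap S_i|\le2^{2k}\cdot2^kJ^{k/2}$, as required. □

For fixed $n\ge3$ and large $u$, Corollary 1 and Theorem 3 show that the smallest possible number of cells is $(\log u)^{\Theta(n)}$.

A similar argument answers a question in [16, Subsection 3.1]: the RLT and psd inequalities do not always describe the hull when $n=2$ and $I=\emptyset$. Take a pentagon $P$ inscribed in a circle with centre $c$ and radius $\sigma$, and let $q(x)=\sigma^2-|x-c|^2$. The RLT and psd polynomials generate a closed cone, since it is the sum of two closed cones inside the pointed cone of quadratics non-negative on $P$. If $q$ belonged to this cone, every term in its representation would vanish at all five vertices. But a non-zero product of two affine functions vanishes at no more than four of them.

### 6.2 Running time

Our last result shows that the dependence on $\log u$ is not a weakness of product inequalities alone.

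**Theorem 4** *Minimising a quadratic function over the integer points of a box, with all data encoded in binary, is W[1]-hard with parameter $n$. Unless the Exponential Time Hypothesis fails, it cannot be done in time $f(n)\,\phi^{o(n)}$ for any function $f$, where $\phi$ is the input length.*

**Proof.** Suppose we are given $k$ lists, each containing $J$ integers in $[0,2^B)$, and a target $\tau<k2^B$. We wish to know whether one entry can be chosen from each list so that the sum is $\tau$. Set $a=2^{B+1}+1$, so that $F_{i+1}\ge2^{B+1}F_i$.

Consider one list $w_1,\dots,w_J$. We claim that there are integers $z_i$ for which the intervals
$$\Big[\frac{z_i+2^{-B}w_i}{F_i},\ \frac{z_i+2^{-B}(w_i+1)}{F_i}\Big)\qquad(i=1,\dots,J)$$
are nested inside $[0,1)$. Take $z_1=0$. The $i$th interval has length at least $2/F_{i+1}$, so it contains $[z/F_{i+1},(z+1)/F_{i+1})$ for some integer $z$. We take this $z$ as $z_{i+1}$.

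Write the left endpoint of the last interval as $\pi/(2^BF_J)$, where $\pi$ is an integer. This endpoint lies in all of the intervals. Hence
$$\pi F_i=2^BF_Jz_i+F_Jw_i+e_i\qquad\text{with }0\le e_i<F_J.$$

For this list, introduce six integer variables with bounds
$$1\le x\le F_J,\quad 0\le y,z\le F_J,\quad0\le s\le F_J^2,\quad0\le w\le2^B-1,\quad0\le e\le F_J-1,$$
and the two equations
$$s=F_{J-1}x-F_Jy,\qquad\pi x=2^BF_Jz+F_Jw+e.$$
By Lemma 5, every solution has $\varphi(x,y)\ge0$. There are exactly $J$ solutions with $\varphi(x,y)=0$, and the $i$th has $x=F_i$ and $w=w_i$.

Do this for every list, and add the equation stating that the $k$ variables $w$ sum to $\tau$. Now keep only the bounds as constraints. Minimise the sum of the $k$ terms $\varphi(x,y)$, plus $\Omega$ times the sum of the squared residuals of all equations, where $\Omega=k(a+3)F_J^2+1$. An integer point that violates an equation has positive value. So the minimum is zero exactly when the required entries exist. The instance has $6k$ variables, has length $J\cdot\operatorname{poly}(k,B)$, and can be constructed in polynomial time.

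If all lists are equal, we can force the chosen indices to increase by requiring successive variables $x$ to increase. This takes $k-1$ further slack variables and penalised equations. We thus obtain a reduction from the problem of finding $k$ distinct entries of a list with a given sum, which is W[1]-hard [14].

For the second claim, take a Subset Sum instance with $\nu$ items and split them into $k$ groups. Let the lists contain the subset sums of the groups, padded so that $J=2^{\lceil\nu/k\rceil}$. Given any $\epsilon>0$, a sufficiently large constant $k$ turns an $f(n)\phi^{o(n)}$ algorithm into one that solves Subset Sum in time $2^{\epsilon\nu}$ times a polynomial. By the sparsification lemma [26] and the standard reduction from 3-SAT, this contradicts the Exponential Time Hypothesis. □

## 7 Conclusion

For bounded pure integer problems, split, psd and RLT inequalities, together with one family derived from them, give the whole convex hull after a disjunction over a small part of the bit representation. The low-order bits allow us to average several lattice points without losing integrality. The leading bits of the slacks leave room to round without leaving the polytope. The tilted splits keep the rounding steps short.

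Our constants are far too large for direct use, and we have made no computational experiments. It would be useful to know how small $K$ can be, and whether the tilted splits help in practice on coarser subdivisions. Two theoretical questions also remain. One is the exact exponent of $\log u$ for the box, which lies between $\lfloor n/3\rfloor/2$ and $n$. The other is whether, in the pure integer case, an explicit finite subfamily of (4) and (5) is enough.
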